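# Breaking Ties: A Short Proof That Local Minima of Mildly Overparameterized Networks Have Small Test Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Sun and Srikant proved that all local minima of a mildly overparameterized two-layer ReLU network have small training and test error, for almost every choice of neuron-wise weight decay coefficients. The main difficulty is to show that every local minimum has an inactive neuron. We replace their nonsmooth analysis of this step by two short observations: a local minimum with more active neurons than samples is tied with a nearby one, and generic coefficients break such ties. The only tools in this step are linear dependence and Fubini's theorem. We then derive both error bounds in full, and obtain from the same estimates a simple polynomial time algorithm for convolutional networks.

## 1 Introduction

A landscape theorem is most useful when it controls the test error at every point where local search may end. Liang, Sun and Srikant [1, Theorems 1 and 2] proved such a theorem for two-layer ReLU classifiers. With $n$ samples, a fully connected network needs only $n+1$ neurons, and the data need not be separable. Each neuron has its own weight decay coefficient, and the vector $\boldsymbol\lambda$ of coefficients must avoid a null set.

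Most of their proof is spent on finding an inactive neuron [1, Appendix C]. They show that each neuron is balanced, and derive a first order condition at the kinks of the ReLU by hyperplane separation. They then project out the samples lying on a kink and solve for $\boldsymbol\lambda$. Finally, they enumerate activation patterns to cover the bad coefficients by Lipschitz images of $\mathbb R^n$. We ask whether the inactive neuron can be found without analyzing the ReLU at all.

We show that it can. If more than $n$ neurons are active, their output vectors in $\mathbb R^n$ are linearly dependent. Rescaling the neurons along this dependence preserves the predictions and changes the regularizer linearly, so at a local minimum the loss stays constant. This gives two local minima with equal loss in which some neuron has different norms. Such a tie is destroyed by any change in that neuron's coefficient, so it occurs only on a null set.

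This argument needs no balance condition, subgradient, projection or activation pattern. The only property of the ReLU it uses is positive homogeneity. Appendices A–C contain the complete proof of the landscape theorem, which cites only two textbook facts about Rademacher complexity.

### 1.1 Relationship to prior work

- *Generic regularizers.* Covering the bad coefficients by Lipschitz images is the method of [1] and its predecessor [2]. We know of no other proof of the theorem. Once an inactive neuron is available, we follow the plan of [1]: perturb it, compare with a large margin network, bound the norm, and use $\ell'$ as a surrogate loss. We prove these steps in shortened form.

- *Rescaling along a linear dependence.* This is Carathéodory's argument. Haeffele and Vidal [3] and Wang, Lacotte and Pilanci [4] use it to construct non-increasing paths to networks with an inactive neuron, and [3] also exploits such a neuron at a local minimum. With equal coefficients the paths may be flat, so bad local minima are not excluded; see [5]. For strictly concave penalties, the same move shows that local minima are sparse [6].

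- *Breaking ties by generic weights.* This idea is familiar from the isolation lemma [7]. Cox [8] proves almost sure uniqueness of nonconvex global minimizers by comparing infima over countably many pairs of neighborhoods, and we use the same device. Our contribution is to apply it to local minima, where it rules out the flat paths just described.

- *Greedy training.* Adding one neuron at a time goes back at least to [9, 10]. The algorithm in Section 6 is of this type, and its grid search is the one proposed in [1].

## 2 Preliminaries

**Network.** Fix a filter size $r\in[d]$. For $k\le d-r+1$, let the mask $\phi_k\in\{0,1\}^d$ be the indicator of $\{k,\dots,k+r-1\}$, and extend this sequence periodically. With $\odot$ denoting the coordinatewise product, the network is
$$f(x;\theta)=\sum_{j=1}^m a_j\big(w_j^\top(x\odot\phi_j)\big)_+ .$$
The case $r=d$ is the fully connected network. We write $\theta_j=(a_j,w_j)$ and call neuron $j$ *active* if $\theta_j\ne0$. All norms are Euclidean. Multiplying $\theta_j$ by $\sqrt s$ multiplies both its output and $\|\theta_j\|^2$ by $s$.

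**Loss and error.** For samples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i\in[n]$, let
$$L_n(\theta;\boldsymbol\lambda)=\sum_{i=1}^n\ell(-y_if(x_i;\theta))+V(\theta),\qquad V(\theta)=\frac12\sum_{j=1}^m\lambda_j\|\theta_j\|^2 .$$
The training error $R_n(\theta)$ is the fraction of samples with $y_i\neq\operatorname{sgn}f(x_i;\theta)$. For the test error we bound $\mathbb P(Yf(X;\theta)\le0)$, where $(X,Y)$ is a fresh sample.

**Two derivatives.** At a point $\theta$, put
$$t_i=y_if(x_i;\theta),\qquad \beta_i=\ell'(-t_i),\qquad S(\theta)=\sum_i\beta_i,$$
and define
$$G_k(u)=\sum_i\beta_iy_i\big(u^\top(x_i\odot\phi_k)\big)_+,\qquad \Gamma(\theta)=\max_k\max_{\|u\|\le1}|G_k(u)|,$$
$$\Delta(\theta)=\frac{d}{ds}L_n(\sqrt s\,\theta;\boldsymbol\lambda)\Big|_{s=1}=V(\theta)-\sum_i\beta_it_i .$$
Thus $\Gamma$ measures the gain from adding a neuron, and $\Delta$ measures the gain from shrinking the network.

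## 3 Assumptions

The assumptions are those of [1].

**Assumption 1 (Loss function).** The function $\ell$ is twice differentiable, convex and non-decreasing. Both $\ell$ and $\ell'$ are 1-Lipschitz, and $\ell'(z)\le e^{\alpha z}$ for some $\alpha>0$ and all $z$.

The bounds in [1] divide by $\ell'(0)$, so we also take $\ell'(0)>0$. Constants in $\mathcal O(\cdot)$ may depend on $\alpha$ and $\ell'(0)$. The assumption gives $0\le\beta_i\le1$ and, by integration,
$$\ell(z)\ge\ell(0)-1/\alpha\quad\text{for all }z.\tag{1}$$

**Assumption 2 (Dataset).** Every $\|x_i\|\le1$. There are $\gamma\in(0,1]$, $E\in[0,n]$ and a finite sum
$$h(x)=\sum_jc_j\big(u_j^\top(x\odot\phi_j)\big)_+,\qquad \sum_j|c_j|=1,\quad\|u_j\|=1,$$
such that $y_ih(x_i)\ge\gamma$ for all but at most $E$ samples.

## 4 Training and Test Error at Local Minima

The following two statements form the landscape theorem of [1].

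**Theorem 1.** *Let $m\ge(n+1)(d-r+1)$ and $\lambda_0>0$, and let Assumptions 1 and 2 hold. There is a Lebesgue null set $\mathcal C\subset\mathbb R^m$, depending on the dataset, such that for every $\boldsymbol\lambda\in[\lambda_0/2,\lambda_0]^m\setminus\mathcal C$:*

1. *$L_n(\cdot\,;\boldsymbol\lambda)$ is coercive;*
2. *every local minimum $\theta^*$ satisfies $R_n(\theta^*)\le\dfrac{\lambda_0+2E}{\ell'(0)\gamma n}$.*

**Theorem 2.** *Suppose also that the $n\ge2$ samples are i.i.d. With probability at least $1-\delta$, whenever the sample satisfies Assumption 2, every local minimum in Theorem 1 satisfies*
$$\mathbb P(Yf(X;\theta^*)\le0)=\mathcal O\left(\frac{\lambda_0+E}{\gamma n}+\frac{(\lambda_0+E)\Lambda}{\gamma\lambda_0\sqrt n}+\sqrt{\frac{\log(1/\delta)}n}\right),\qquad\Lambda=\ln\Big(e+\frac{\gamma n}{\lambda_0+2E}\Big).$$
*In particular, if $\lambda_0+2E\ge\gamma n^{-c}$ for a fixed $c\ge0$, this is*
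$$\mathcal O\left(\frac{\lambda_0}{\gamma n}+\frac{E\ln n}{\gamma\lambda_0\sqrt n}+\frac E{\gamma n}+\frac{\ln n}{\gamma\sqrt n}+\sqrt{\frac{\log(1/\delta)}n}\right).\tag{2}$$

**Remarks:** Both theorems are proved in Appendix C. (i) Expression (2) is the bound of [1, Theorem 2]. It is printed there for all $\lambda_0\in(0,n)$, but its proof [1, Appendix B] uses $\ln\frac{\gamma n}{\lambda_0+2E}\le\ln n$, which is our condition with $c=0$. (ii) The only remaining case is that of separable data and a superpolynomially small $\lambda_0$. Our first bound covers that case too. Appendix E shows that (2) is false there for general $\ell$, and true for the logistic loss.

## 5 Other Points with Small Training and Test Error

Local minimality enters the error bounds only through $\Gamma$ and $\Delta$. The next two statements hold for every width.

**Theorem 3 (Memorization).** *Under Assumptions 1 and 2, if $\Gamma(\theta)\le C$, then*
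$$n\,\ell'(0)R_n(\theta)\le S(\theta)\le\bar S:=\frac{C+2E}\gamma .$$

**Theorem 4 (Generalization).** *Let Assumption 1 hold and let the samples be i.i.d. With probability at least $1-\delta$, the following holds whenever the sample satisfies Assumption 2. For all $\lambda_0,C>0$, $\kappa\ge0$, $\boldsymbol\lambda\in[\lambda_0/2,\lambda_0]^m$, and all $\theta$ with $\Gamma(\theta)\le C$ and $\Delta(\theta)\le\kappa$,*
$$\ell'(0)\,\mathbb P(Yf(X;\theta)\le0)\le\frac{\bar S}n+\frac{24\bar S\Lambda/\alpha+12\kappa}{\lambda_0\sqrt n}+\frac{6+3\sqrt{\ln(2/\delta)}}{\sqrt n},\qquad\Lambda=\ln\Big(e+\frac n{\bar S}\Big).$$

**Remarks:** The proofs are in Appendices A and B. These statements correspond to [1, Theorems 3 and 4]. The hypotheses used there, $|a_j|=\|w_j\|$ and $\|\nabla_aL_n\|\le\varepsilon$, give $\Delta=\langle a,\nabla_aL_n\rangle\le\varepsilon\|a\|$.

## 6 Training in Polynomial Time

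The paper [1] also shows that a good convolutional network can be found in polynomial time. Theorem 4 suggests a simpler algorithm for this task, with one move for $\Delta$ and one for $\Gamma$.

Set every $\lambda_j$ equal to $\lambda_0=\sqrt n\ln n$. Put $M=1+n/(\alpha\lambda_0)$ and $\eta=\lambda_0/(nM^2)\le1$. Let $U_k$ consist of the points of $(rn)^{-1/2}\mathbb Z^d$ that lie in the unit ball and are supported on the mask $\phi_k$.

**Algorithm 1.** Start at $\theta=0$ and repeat the following steps.

1. While $\Delta(\theta)>\lambda_0$, replace $\theta$ by $\sqrt{1-\eta}\,\theta$.
2. Maximize $|G_k(u)|$ over $k$ and $u\in U_k$. If the maximum is at most $2\lambda_0$, stop and output $\theta$.
3. Otherwise, set an inactive neuron with mask $\phi_k$ to $\sqrt{\lambda_0/n}\,(\operatorname{sgn}G_k(u),u)$.

**Theorem 5.** *Let $m\ge(n+1)(d-r+1)$ and $\ln^2n\ge\max\{1,2/\alpha\}$, and let Assumptions 1 and 2 hold. For fixed $r$, Algorithm 1 uses $\mathcal O(dn^{r/2+1})$ evaluations of the functions $G_k$ and $\mathcal O(n^3)$ other arithmetic operations and evaluations of $\ell'$. For i.i.d. samples, on the event of Theorem 4, its output has test error*
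$$\mathcal O\left(\frac E{\gamma n}+\frac{\ln n}{\gamma\sqrt n}+\sqrt{\frac{\log(1/\delta)}n}\right).$$

**Remarks:** The proof is in Appendix D. (i) For smaller $n$ the error bound is trivial. (ii) This is the guarantee of [1, Corollary 1], reached by a different algorithm. We do not analyze the gradient method of [1], or its variant for fully connected networks under an additional distributional assumption.

## 7 Conclusions

The inactive neuron behind the theorem of Liang, Sun and Srikant comes from homogeneity and tie-breaking. Having more active neurons than samples creates a tie between local minima, and generic weight decay forbids that tie. Two scalar perturbations, switching on a neuron and rescaling the network, then control the training and test errors.

## Appendix A. Proof of Theorem 3

A misclassified sample has $t_i\le0$ and hence $\beta_i\ge\ell'(0)$. This gives the first inequality.

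Since $|h(x_i)|\le1$, each of the at most $E$ exceptional samples has $y_ih(x_i)\ge\gamma-2$. Using $0\le\beta_i\le1$, we get
$$\gamma S(\theta)-2E\le\sum_i\beta_iy_ih(x_i)=\sum_jc_jG_j(u_j)\le C.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 4

**(1) The norm is small.** For each $i$,
$$\beta_i(\alpha t_i-\Lambda)\le e^{-\alpha t_i}(\alpha t_i-\Lambda)_+\le e^{-\Lambda}\le\bar S/n,$$
because $z_+\le e^z$. Summing over $i$ and using Theorem 3 gives $\alpha\sum_i\beta_it_i\le\bar S\Lambda+\bar S\le2\bar S\Lambda$. Therefore
$$\frac{\lambda_0}4\|\theta\|^2\le V(\theta)=\sum_i\beta_it_i+\Delta(\theta)\le\frac{2\bar S\Lambda}\alpha+\kappa.\tag{3}$$

**(2) Networks of small norm generalize.** This step is standard; see, for example, [10]. For a function class $\mathcal F$, let $\hat{\mathfrak R}(\mathcal F)=\frac1n\mathbb E_\sigma\sup_{g\in\mathcal F}\sum_i\sigma_ig(x_i,y_i)$, where the $\sigma_i$ are independent uniform signs. We use two facts.

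- *Contraction* [11, Lemma 5.7]. Applying a 1-Lipschitz function, which may depend on $i$, to each value $g(x_i,y_i)$ does not increase $\hat{\mathfrak R}$.
- *Uniform convergence* [11, Theorem 3.3]. If $\mathcal F$ is $[0,1]$-valued, then with probability at least $1-\delta$ every $g\in\mathcal F$ satisfies $\mathbb Eg\le\frac1n\sum_ig(x_i,y_i)+2\hat{\mathfrak R}(\mathcal F)+3\sqrt{\ln(2/\delta)/(2n)}$.

Let $q\ge1$ be an integer. If $\|\theta\|^2\le2q$, then $\sum_j|a_j|\,\|w_j\odot\phi_j\|\le q$, so
$$\sum_i\sigma_if(x_i;\theta)\le q\sup_{\|u\|\le1}\sum_i\sigma_i(u^\top x_i)_++q\sup_{\|u\|\le1}\sum_i(-\sigma_i)(u^\top x_i)_+ .$$
Here both suprema are nonnegative, as $u=0$ is allowed. By contraction, each has expectation at most $\mathbb E\|\sum_i\sigma_ix_i\|\le\sqrt n$. By contraction again, the class $\{(x,y)\mapsto\ell'(-yf(x;\theta)):\|\theta\|^2\le2q\}$ has $\hat{\mathfrak R}\le2q/\sqrt n$.

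Apply uniform convergence to this class with failure probability $2^{-q}\delta$, and take a union bound over $q$. The two error terms add up to at most $(6q+3\sqrt{\ln(2/\delta)})/\sqrt n$. Choosing $q=\lfloor\|\theta\|^2/2\rfloor+1$, we obtain for all $\theta$
$$\ell'(0)\,\mathbb P(Yf(X;\theta)\le0)\le\mathbb E\,\ell'(-Yf(X;\theta))\le\frac{S(\theta)}n+\frac{3\|\theta\|^2+6+3\sqrt{\ln(2/\delta)}}{\sqrt n}.\tag{4}$$
Substituting (3) and $S(\theta)\le\bar S$ proves the theorem. $\blacksquare$

## Appendix C. Proof of Theorems 1 and 2

### C.1 The tie-breaking lemma

**Lemma 1.** *For every dataset and width there is a null set $\mathcal C\subset\mathbb R^m$ such that, for $\boldsymbol\lambda\notin\mathcal C$, every local minimum of $L_n(\cdot\,;\boldsymbol\lambda)$ has at most $n$ active neurons.*

### C.2 Proof of Lemma 1

**(1) Ties are rare.** For an open ball $B$ in parameter space, let
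$$v_B(\boldsymbol\lambda)=\inf_{\theta\in B}L_n(\theta;\boldsymbol\lambda).$$
Since $B$ is bounded, $v_B$ is finite and Lipschitz. Call a pair of balls $(B,B')$ *separated* if $\sup_B\|\theta_j\|<\inf_{B'}\|\theta_j\|$ for some $j$.

For such a pair, increasing $\lambda_j$ by $s>0$ increases $v_B$ by at most $\frac s2\sup_B\|\theta_j\|^2$, and $v_{B'}$ by at least $\frac s2\inf_{B'}\|\theta_j\|^2$. So $v_{B'}-v_B$ is strictly increasing in $\lambda_j$. The closed set $\{v_B=v_{B'}\}$ therefore meets each line parallel to the $j$-th axis at most once, and it is null by Fubini's theorem. Let $\mathcal C$ be the union of these sets over the countably many separated pairs with rational centers and radii.

**(2) Too many active neurons force a tie.** Suppose that $\theta^*$ minimizes $L_n(\cdot\,;\boldsymbol\lambda)$ over an open set $U$ and has more than $n$ active neurons. Their output vectors in $\mathbb R^n$ are linearly dependent. Thus some $c\ne0$, supported on the active neurons, satisfies
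$$\sum_jc_j\,a_j^*\big({w_j^*}^\top(x_i\odot\phi_j)\big)_+=0\qquad\text{for all }i\in[n].$$
Put $\theta_j(s)=\sqrt{1+sc_j}\,\theta_j^*$. For small $|s|$, the point $\theta(s)$ lies in $U$ and has the same outputs as $\theta^*$ on the samples, while $V(\theta(s))$ is affine in $s$. Hence $L_n(\theta(s);\boldsymbol\lambda)$ is affine in $s$ with a minimum at $s=0$, so it is constant.

Choose $j$ and a small $s$ with $sc_j>0$. Both $\theta^*$ and $\theta(s)$ minimize the loss over $U$, and $\|\theta_j^*\|<\|\theta_j(s)\|$. Sufficiently small rational balls $B\ni\theta^*$ and $B'\ni\theta(s)$ lie in $U$ and are separated. They satisfy $v_B(\boldsymbol\lambda)=L_n(\theta^*;\boldsymbol\lambda)=v_{B'}(\boldsymbol\lambda)$, so $\boldsymbol\lambda\in\mathcal C$. $\blacksquare$

### C.3 Proof of Theorems 1 and 2

By (1), $L_n(\theta;\boldsymbol\lambda)\ge n(\ell(0)-1/\alpha)+\lambda_0\|\theta\|^2/4$, so the loss is coercive.

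Take $\mathcal C$ from Lemma 1, and let $\theta^*$ be a local minimum. Each mask $\phi_k$ belongs to at least $n+1$ neurons, so one of them, say neuron $j$, is inactive. Replace it by $\sqrt s\,(\pm1,u)$, where $\|u\|\le1$ and $s\ge0$. The right derivative of the loss at $s=0$ must be nonnegative:
$$\mp G_k(u)+\tfrac12\lambda_j(1+\|u\|^2)\ge0 .$$
Hence $\Gamma(\theta^*)\le\lambda_0$. Also $\Delta(\theta^*)=0$, since $s\mapsto L_n(\sqrt s\,\theta^*;\boldsymbol\lambda)$ has a local minimum at $s=1$.

Theorems 3 and 4, with $C=\lambda_0$ and $\kappa=0$, now give both error bounds. If $\lambda_0+2E\ge\gamma n^{-c}$, then $\Lambda\le\ln(e+n^{1+c})=\mathcal O(\ln n)$, which gives (2). $\blacksquare$

## Appendix D. Proof of Theorem 5

By (1), the loss can fall by at most $n/\alpha$ from its value at $\theta=0$. As long as it has not increased, we also have $V(\theta)\le n/\alpha$, so $|t_i|\le\|\theta\|^2/2\le M$.

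Since $\ell'$ is 1-Lipschitz, one shrinking step changes the loss by at most
$$-\eta\Delta(\theta)+\tfrac12\eta^2nM^2\le-\tfrac12\eta\lambda_0 .$$
With $s=\lambda_0/n$, adding a neuron changes the loss by at most
$$-s|G_k(u)|+s\lambda_0+\tfrac12ns^2\le-\tfrac12\ln^2n .$$
So the loss decreases at every step. There are at most $2n/(\alpha\eta\lambda_0)=\mathcal O(n^2)$ shrinking steps and at most $2n/(\alpha\ln^2n)\le n$ additions. In particular, an inactive neuron is always available.

We store only the active neurons, the $t_i$, the $\beta_i$ and $V$, so each update costs $\mathcal O(n)$. There are at most $n+1$ searches, each over $\mathcal O(dn^{r/2})$ grid points. This proves the complexity bound.

The function $G_k$ is $n$-Lipschitz and depends only on the $r$ coordinates in its mask. Rounding these toward zero to reach $U_k$ changes its value by at most $\sqrt n\le\lambda_0$. The output therefore satisfies $\Gamma\le3\lambda_0$ and $\Delta\le\lambda_0$, and Theorem 4 gives the test error bound. $\blacksquare$

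## Appendix E. Very Small Regularization

This appendix justifies Remark (ii) in Section 4 and is not used in the proofs above.

### E.1 The logistic loss needs no condition

Let $\ell(z)=\ln(1+e^z)$ and $\bar S=(\lambda_0+2E)/\gamma$. If $\bar S\ge1/(n+1)$, Theorem 2 gives (2). Otherwise $\beta_i\le\bar S$ implies $t_i\ge\tau:=\ln(1/\bar S-1)\ge\ln n$ for every $i$, and $\Lambda=\mathcal O(\tau)$.

Multiply $\theta^*$ by $\sqrt{(\ln n)/\tau}$, which does not change its test error. The new point has $S\le1$ and, by (3), squared norm $\mathcal O(\bar S\ln n/\lambda_0)$. Now (4) gives (2).

### E.2 A general loss needs a condition

We give a fixed loss and a sequence of distributions with $r=d$, $E=0$ and $\gamma=1/9$ for which (2) tends to zero at fixed $\delta$. With probability tending to one, every $\boldsymbol\lambda\in[\lambda_0/2,\lambda_0]^m$ nevertheless has a local minimum with test error at least $1/5-o(1)$.

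**Loss.** Let $T_1=2$ and $T_{j+1}=T_j^2+1$. Choose a smooth, non-increasing, 1-Lipschitz function $\psi$ that equals $e^{-T_2}$ on $(-\infty,T_1]$ and $e^{-T_{j+1}}$ on each $[T_j,T_j^2]$. Then $\ell'(z)=\psi(-z)$ defines a loss satisfying Assumption 1 with $\alpha=1$. Given $n$, choose $T=T_j\ge7n$, and put $\varepsilon=\psi(T)$ and $\lambda_0=n\varepsilon/2$.

**Data.** Let $p,p',g_1,\dots,g_{n^3}$ be the coordinate vectors. With probability $4/5$ the sample is $(p,+1)$. Otherwise it is $((p+2p'+2g_l)/3,-1)$, with $l$ uniform. The function $h(x)=\frac12(u^\top x)_+-\frac12(-u^\top x)_+$, where $u=(p-p')/\sqrt2$, has margin at least $1/9$.

With probability tending to one, the negative samples $x_1,\dots,x_N$ are distinct and $1\le N\le n/4$. Let $\bar x$ be their mean, and put
$$q=\frac{\bar x}{\|\bar x\|},\quad c=p^\top q=\Big(5+\frac4N\Big)^{-1/2}<\frac12,\quad\rho=\sqrt{1-c^2},\quad u_+=\frac{p-cq}\rho,\quad u_-=\frac{q-cp}\rho .$$
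The unit vectors $u_\pm$ satisfy $u_+^\top p=\rho$, $u_+^\top x_i=0$, $u_-^\top p=0$ and $u_-^\top x_i=\rho\|\bar x\|\in[2/3,1)$ for $i\le N$.

**The network.** Order the neurons so that $\lambda_1,\lambda_2$ are the two smallest coefficients. Set
$$\beta_+=\frac{\lambda_1}{(n-N)\rho},\qquad\beta_-=\frac{\lambda_2}{N\rho\|\bar x\|}.$$
Then $0<\beta_+<\varepsilon<\beta_-<\psi(0)$. Hence $\beta_\pm=\psi(t_\pm)$ for some $t_+>T^2$ and $0<t_-<T$. Take
$$\theta_1^*=\sqrt{t_+/\rho}\,(1,u_+),\qquad\theta_2^*=\sqrt{t_-/(\rho\|\bar x\|)}\,(-1,u_-),$$
with all other neurons inactive. The margins on the two classes are $t_+$ and $t_-$. Consequently
$$G_1(u)=\frac{\lambda_1(u^\top p)_+-\lambda_2A(u)}\rho,\qquad A(u)=\frac1{N\|\bar x\|}\sum_{i\le N}(u^\top x_i)_+ .$$

**Local minimality.** Let $\|u\|\le1$. Since $p=\rho u_++cq$ and $(u^\top q)_+\le A(u)$, we have $(u^\top p)_+\le\rho+cA(u)$. The vectors $x_i-p/3$ have nonnegative coordinates and their sum has norm $N\rho\|\bar x\|$, so also $A(u)\le\rho+c(u^\top p)_+$. As $c<1/2\le\min\{\lambda_1/\lambda_2,\lambda_2/\lambda_1\}$, these inequalities give
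$$-\lambda_2\le G_1(u)\le\lambda_1,$$
with equality at $u_-$ and $u_+$ respectively.

Keep $G_1$ fixed at its value for $\theta^*$. Convexity of $\ell$ gives
$$L_n(\theta;\boldsymbol\lambda)\ge\text{const}+\sum_j\Big[\tfrac12\lambda_j\|\theta_j\|^2-a_jG_1(w_j)\Big],$$
with equality at $\theta^*$. Every bracket vanishes at $\theta^*$ and is nonnegative whenever $a_1>0>a_2$. So $\theta^*$ is a local minimum.

**Test error.** An unseen negative point $x$ satisfies
$$u_+^\top x=\frac{1-5c^2}{3\rho}=\frac4{3\rho(5N+4)}\ge\frac1{7n},\qquad u_-^\top x\le\rho\|\bar x\| .$$
Thus $f(x;\theta^*)\ge t_+/(7n)-t_->0$. Every such point is misclassified, and $\mathbb P(Yf(X;\theta^*)<0)\ge(1-n^{-2})/5$. $\blacksquare$
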